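# Minimax model management and balanced sampling for multifidelity Monte Carlo estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately the mean of a scalar high-fidelity model can be estimated from the information that the multifidelity Monte Carlo (MFMC) method uses: the costs, the variances, and the correlations of the surrogate models with the high-fidelity model. We assume that the input distribution has no atoms and that these correlations differ from $0$ and $\pm1$. No ordering or cost condition is imposed. We prove that every randomized algorithm with expected cost at most $p$ has worst-case mean squared error at least $\sigma_1^2\Lambda^2/p$, where $\sigma_1^2$ is the high-fidelity variance and $\Lambda$ is the length of a shortest path through the models. The algorithm may be biased and nonlinear, and it may choose models and inputs adaptively. MFMC on the shortest path attains the bound if its sample sizes are integers. With random rounding it comes within a factor $1+1/(4m(m+1))$, provided that the path assigns at least $m\ge1$ evaluations to the high-fidelity model. We then show that MFMC can still be improved away from the worst case. A balanced sampling rule keeps the cost and the unbiasedness of any linear unbiased estimator on independent inputs and never increases its variance, at any sample size. For MFMC and a fixed tuple of models, it asymptotically replaces the correlation coefficients by nonlinear multiple correlation ratios, which need not be known.

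**Key words.** multifidelity, Monte Carlo simulation, minimax error, model selection, stratified sampling

**AMS subject classifications.** 65C05, 62C20, 62D05

## 1. Introduction

Multifidelity estimators save evaluations of an expensive model by evaluating cheaper, correlated surrogate models. The MFMC method of Peherstorfer, Willcox, and Gunzburger [21] needs little information to do so. Besides costs and variances, it uses one correlation coefficient per surrogate model. The main result of that work, [21, Theorem 3.4], gives the optimal coefficients and sample sizes of one family of linear estimators on nested samples. It assumes that the models are strictly ordered by correlation and that their costs satisfy a ratio condition. The theorem leaves open whether another kind of algorithm can guarantee a smaller error from the same information.

We answer this question for scalar models with correlations different from $0$ and $\pm1$ and for input distributions without atoms. Theorem 3.4 below extends the optimality statement from one family of estimators to all randomized algorithms, in the worst case over the models compatible with the data. The ordering and cost conditions are not needed. The lower bound holds for every budget, and MFMC matches it up to rounding once the allocation contains one high-fidelity evaluation.

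A worst-case bound leaves room for improvement on individual models. Theorem 3.5 gives such an improvement with no loss elsewhere. It uses the surrogate outputs to decide at which inputs the remaining models are evaluated. The variance never increases, and for MFMC it is asymptotically smaller unless all the relevant regression functions are affine in a single surrogate model.

Several methods improve on MFMC by using the correlations among the surrogate models. These include approximate control variates [13, 2] and multilevel best linear unbiased estimators (MLBLUEs) [24, 7]. The closest optimality result is due to Cowen-Breen et al. [4, Theorem 2]. They prove that the best linear unbiased estimator is minimax when the full covariance matrix is known and the numbers of independent samples are fixed in advance. Its error is given implicitly by an optimization over groups of models. Our result needs only one row of the correlation matrix, gives the error explicitly, and admits adaptive algorithms that choose their inputs. Work on the MFMC allocation itself has addressed small budgets and rounding [14, 16]. For a single square-integrable function, Mathé [18] found the exact randomized error of integration. Lower bounds on the order of convergence for multilevel problems appear in [6]. Our proof uses Bakhvalov's reduction to random integrands [1] and a dual vector in the spirit of Elfving's theorem [10].

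Stratifying on a cheap variable goes back to Neyman [20] and has been combined with surrogate models in [3, 11, 19]. Cytrynbaum [8] shows that fine stratification acts asymptotically as a nonparametric regression adjustment. The limiting variance that we obtain for MFMC has the form known from estimation with monotone missing data [23]. What we add is an exact variance inequality for every sample size and every square-integrable distribution, through any number of stages and with unchanged evaluation counts. Fitting a control variate from the samples does not have this property in general [17].

Section 2 defines the model class and the admissible algorithms. Section 3 derives the minimax error and the balanced estimator. Section 4 works out two examples, and section 5 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2. Problem setup

Section 2.1 describes what is known about the models, and section 2.2 defines the error to be minimized.

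### 2.1. Models

Let $Z$ be a random variable in a Borel set $\mathcal D\subset\mathbb R^d$ whose distribution has no atoms. The models are measurable functions $f^{(1)},\dots,f^{(k)}:\mathcal D\to\mathbb R$, and $f^{(1)}$ is the high-fidelity model. One evaluation of $f^{(i)}$ costs $w_i>0$. Other operations are not charged. We write $Y_i=f^{(i)}(Z)$ and $Y_S=(Y_i)_{i\in S}$.

We are given $\sigma_1,\dots,\sigma_k>0$ and numbers $\rho_{1,i}$ with $\rho_{1,1}=1$ and $0<|\rho_{1,i}|<1$ for $i\ge2$. Let $\mathcal F$ be the class of all tuples $f=(f^{(1)},\dots,f^{(k)})$ with
$$
\operatorname{Var}[Y_i]=\sigma_i^2,\qquad \operatorname{Cov}[Y_1,Y_i]=\rho_{1,i}\sigma_1\sigma_i,\qquad i=1,\dots,k .
$$
Set $t_i=\rho_{1,i}^2$ and $t_{k+1}=0$. The numbers $t_2,\dots,t_k$ may come in any order and may coincide.

### 2.2. Problem formulation

The quantity of interest is $s=\mathbb E[Y_1]$. An *algorithm* knows the data above and the distribution of $Z$, and it has a random seed. In each step it selects an index $i$ and an input $z\in\mathcal D$, pays $w_i$, and receives $f^{(i)}(z)$. Eventually it stops and returns a number $\hat s$. All decisions are measurable functions of the seed and the earlier outputs.

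The algorithm has *budget* $p$ if its expected cost is at most $p$ for every $f\in\mathcal F$. Its mean squared error (MSE) is $e(\hat s,f)=\mathbb E[(\hat s-s)^2]$. The minimax error is
$$
e^*(p)=\inf_{\hat s\text{ with budget }p}\ \sup_{f\in\mathcal F}\ e(\hat s,f).
$$
The infimum covers the linear estimators of section 1. It also covers quasi-Monte Carlo rules, importance sampling, and methods that learn further statistics or new surrogate models while they run.

## 3. Minimax model management

Section 3.1 selects the models and the sample sizes. Section 3.2 proves that the selection is minimax. Section 3.3 introduces balanced sampling, and section 3.4 discusses consequences.

### 3.1. Estimator and model selection

A *chain* is a sequence of indices $1=i_1,\dots,i_q$ in $\{1,\dots,k\}$ with $t_{i_1}>\dots>t_{i_q}$. Set $i_{q+1}=k+1$ and $\delta_j=t_{i_j}-t_{i_{j+1}}$. Define
$$
\Lambda=\min_{\text{chains}}\ \sum_{j=1}^q\sqrt{w_{i_j}\delta_j}. \tag{3.1}
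$$
This is a shortest path problem. The usual recursion
$$
\ell_{k+1}=0,\qquad \ell_i=\min_{j:\,t_j<t_i}\Big\{\ell_j+\sqrt{w_i(t_i-t_j)}\Big\} \tag{3.2}
$$
gives $\Lambda=\ell_1$ and a minimizing chain in $O(k^2)$ operations. It replaces the searches in [21, 16], which take exponential time in the worst case. Fix a minimizing chain and let
$$
a_j=\sqrt{w_{i_j}/\delta_j},\qquad m_j^*=\frac{p}{\Lambda a_j},\qquad \alpha_j=\frac{\rho_{1,i_j}\sigma_1}{\sigma_{i_j}} .
$$

Write $u_j=\alpha_jf^{(i_j)}$ and $u_{q+1}=0$. For integers $1\le m_1\le\dots\le m_q$ and independent copies $z_1,z_2,\dots$ of $Z$, the MFMC estimator is
$$
\hat s_{\rm MF}=\sum_{j=1}^q\frac1{m_j}\sum_{l=1}^{m_j}\big(u_j(z_l)-u_{j+1}(z_l)\big). \tag{3.3}
$$
It is unbiased and costs $\sum_jw_{i_j}m_j$. By [21, Lemma 3.3], for any coefficients with $\alpha_1=1$,
$$
\operatorname{Var}[\hat s_{\rm MF}]=\frac{\operatorname{Var}[Y_1]}{m_q}+\sum_{j=2}^q\Big(\frac1{m_{j-1}}-\frac1{m_j}\Big)\operatorname{Var}[Y_1-u_j(Z)]. \tag{3.4}
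$$
With the coefficients above and $f\in\mathcal F$, this equals $\sigma_1^2\sum_j\delta_j/m_j$.

**Lemma 3.1.** *A minimizing chain satisfies $a_{j-1}>2a_j$, and hence $m_j^*>2m_{j-1}^*$, for $j=2,\dots,q$. Moreover, $\sum_jw_{i_j}m_j^*=p$ and $\sum_j\delta_j/m_j^*=\Lambda^2/p$.*

*Proof.* Removing $i_j$ gives another chain, which is not shorter. Therefore
$$
a_{j-1}\delta_{j-1}+a_j\delta_j\le a_{j-1}\sqrt{\delta_{j-1}(\delta_{j-1}+\delta_j)}<a_{j-1}\Big(\delta_{j-1}+\frac{\delta_j}2\Big),
$$
and so $2a_j<a_{j-1}$. The two identities follow from $w_{i_j}/a_j=a_j\delta_j=\sqrt{w_{i_j}\delta_j}$. ∎

The cost condition of [21, Theorem 3.4] reads $a_{j-1}>a_j$. It thus holds automatically on a minimizing chain.

### 3.2. Minimax error

The lower bound rests on a Gaussian problem in which one unit of cost buys at most one unit of Fisher information. The shortest path lengths determine the direction in which the means are perturbed. Define
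$$
h_i=\min\{\ell_j:\ t_j\ge t_i\},\qquad i=1,\dots,k+1 .
$$

**Lemma 3.2.** *We have $h_1=\Lambda$ and $h_{k+1}=0$. If $i\le k$ and $t_j\le t_i$, then*
$$
0\le h_i-h_j\le\sqrt{w_i(t_i-t_j)} .
$$

*Proof.* Only the index $1$ has $t_j=1$, so $h_1=\ell_1$. All $\ell_j$ are nonnegative and $\ell_{k+1}=0$, so $h_{k+1}=0$. The inequality $h_j\le h_i$ holds by definition.

Choose $b$ with $t_b\ge t_j$ and $h_j=\ell_b$. If $t_b\ge t_i$, then $h_i\le\ell_b=h_j$. Otherwise (3.2) gives
$$
h_i\le\ell_i\le\ell_b+\sqrt{w_i(t_i-t_b)}\le h_j+\sqrt{w_i(t_i-t_j)} . \qquad∎
$$

Let $h=(h_1,\dots,h_k)^T$, and let $\Gamma_{ij}=\min\{t_i,t_j\}$ for $i,j\le k$. This is the covariance matrix of a Brownian motion at the times $t_1,\dots,t_k$. Let $\Psi(x)=\mathbb P(G^2>x)$ for a standard normal $G$. The function $\Psi$ is decreasing, and it is convex because the density of $G^2$ is decreasing.

**Lemma 3.3.** *Let $\theta\sim N(0,\kappa^2)$. Given $\theta$, let the rows of an $n\times k$ array be independent with distribution $N(\theta h,\Gamma)$. Suppose that a randomized procedure reads entries adaptively, pays $w_i$ for an entry in column $i$, and returns $\hat\theta$. If its expected cost, averaged also over $\theta$, is at most $p'$, then*
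$$
\mathbb P(|\hat\theta-\theta|>x)\ge\Psi\big(x^2(\kappa^{-2}+p')\big),\qquad x>0 .
$$

*Proof.* Consider the entries $X_S$ of one row in a set $S$ of columns. Columns with equal $t_i$ have equal entries, so keep one of each. List the remaining columns as $j_1,\dots,j_b$ in increasing order of $t_j$. Put $j_0=k+1$ and $X_{j_0}=0$.

Given $\theta$, the increments $X_{j_\nu}-X_{j_{\nu-1}}$ are independent and normal. They have means $\theta(h_{j_\nu}-h_{j_{\nu-1}})$ and variances $t_{j_\nu}-t_{j_{\nu-1}}$. The likelihood ratio of $X_S$ with respect to $\theta=0$ is therefore $\exp(\theta B_S-\theta^2I_S/2)$, where $B_S$ is a linear function of $X_S$ and
$$
I_S=\sum_{\nu=1}^b\frac{(h_{j_\nu}-h_{j_{\nu-1}})^2}{t_{j_\nu}-t_{j_{\nu-1}}}\le\sum_{i\in S}w_i . \tag{3.5}
$$
The inequality is Lemma 3.2.

Fix sets $S_1,\dots,S_n$, and consider the event that the procedure reads exactly the entries $S_l$ of row $l$ for every $l$. This event, and the whole run on it, are determined by the seed and these entries. On this event the likelihood ratio of the run is thus the product of the row likelihood ratios. Hence the likelihood ratio of the run has the form $\exp(\theta B-\theta^2I/2)$, where $B$ and $I$ are observed. By (3.5), $I$ is at most the cost paid.

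The posterior distribution of $\theta$ is consequently normal with variance $1/(\kappa^{-2}+I)$. Among intervals of a given length, the centered one has the largest posterior probability. It follows that
$$
\mathbb P(|\hat\theta-\theta|>x)\ge\mathbb E\big[\Psi\big(x^2(\kappa^{-2}+I)\big)\big].
$$
Jensen's inequality and $\mathbb E[I]\le p'$ complete the proof. ∎

**Theorem 3.4.** *Consider the setting of section 2. Let $p>0$ and $m=\lfloor m_1^*\rfloor$.*

*(a) Every algorithm with budget $p$ satisfies*
$$
\sup_{f\in\mathcal F}e(\hat s,f)\ge\frac{\sigma_1^2\Lambda^2}{p}. \tag{3.6}
$$
*The bound remains true if the supremum is restricted to tuples with the covariance matrix*
$$
C^*_{ij}=\frac{\sigma_i\sigma_j\min\{t_i,t_j\}}{\rho_{1,i}\rho_{1,j}} .
$$

*(b) If $m\ge1$, then*
$$
\frac{\sigma_1^2\Lambda^2}{p}\le e^*(p)\le\Big(1+\frac1{4m(m+1)}\Big)\frac{\sigma_1^2\Lambda^2}{p}. \tag{3.7}
$$
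*The upper bound is achieved by (3.3) with randomly rounded sample sizes. With $m_j=\lfloor m_j^*\rfloor$ instead, the cost never exceeds $p$ and the MSE is at most $(1+1/m)\sigma_1^2\Lambda^2/p$.*

*(c) If all $m_j^*$ are integers, then $e^*(p)=\sigma_1^2\Lambda^2/p$, and (3.3) with $m_j=m_j^*$ is minimax.*

*Proof.* We prove (a) by constructing random tuples in $\mathcal F$ that an algorithm can hardly distinguish from the Gaussian array of Lemma 3.3.

Fix $n\in\mathbb N$. Lemma A.1 provides $N\ge n$ and exchangeable random vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ with
$$
\frac1N\sum_l\zeta_l=0,\qquad\frac1N\sum_l\zeta_l\zeta_l^T=I_k ,
$$
such that $(\zeta_1,\dots,\zeta_n)$ is within total variation distance $n^{-2}$ of $n$ independent standard normal vectors. Since $Z$ has no atoms, $\mathcal D$ can be partitioned into cells $\mathcal D_1,\dots,\mathcal D_N$ of probability $1/N$. Draw $\theta\sim N(0,n^2)$ independently and define
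$$
f^{(i)}(z)=\frac{\sigma_i}{\rho_{1,i}}\big(\theta h+\Gamma^{1/2}\zeta_l\big)_i,\qquad z\in\mathcal D_l .
$$
Almost every realization has covariance matrix exactly $C^*$. Since $C^*_{ii}=\sigma_i^2$ and $C^*_{1i}=\rho_{1,i}\sigma_1\sigma_i$, it belongs to $\mathcal F$. Its high-fidelity mean is $s=\sigma_1\Lambda\theta$.

Take an algorithm with budget $p$. Truncate it so that it returns $0$ if it requests more than $n$ evaluations. By Markov's inequality, this changes the result with probability at most $p/(nw_{\min})$, where $w_{\min}=\min_iw_i$. The truncated algorithm visits at most $n$ cells. Its cost is at most $nw_{\max}$, where $w_{\max}=\max_iw_i$, and its expected cost is at most $p$.

By exchangeability, all unvisited cells have the same conditional distribution given the vectors in the visited cells. The joint distribution of $\theta$ and the run is therefore unchanged if we attach $\zeta_l$ to the $l$th new cell that is visited.

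Now replace $\zeta_1,\dots,\zeta_n$ by independent standard normal vectors. Probabilities change by at most $n^{-2}$, and the expected cost changes by at most $w_{\max}/n$. The result is a procedure as in Lemma 3.3, with $\hat\theta=\hat s/(\sigma_1\Lambda)$. For the original algorithm and the random tuple $f$ we obtain
$$
\mathbb P\big(|\hat s-s|>\sigma_1\Lambda x\big)\ge\Psi\Big(x^2\Big(p+\frac{w_{\max}}n+\frac1{n^2}\Big)\Big)-\frac1{n^2}-\frac p{nw_{\min}} .
$$
The right-hand side tends to $\Psi(x^2p)$ as $n\to\infty$. The worst-case MSE is at least the average MSE for each $n$. Fatou's lemma thus gives
$$
\sup_fe(\hat s,f)\ge\sigma_1^2\Lambda^2\int_0^\infty2x\,\Psi(x^2p)\,dx=\frac{\sigma_1^2\Lambda^2}p .
$$

For (b), let $V$ be uniform on $[0,1)$ and set $m_j=\lfloor m_j^*+V\rfloor$. By Lemma 3.1, these integers are positive and increasing, and the expected cost is $p$. If $m_j^*=b+\varphi$ with $b\in\mathbb N$ and $0\le\varphi<1$, then
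$$
m_j^*\,\mathbb E\Big[\frac1{m_j}\Big]=1+\frac{\varphi(1-\varphi)}{b(b+1)}\le1+\frac1{4m(m+1)} .
$$
The estimator is unbiased given $V$, so (3.4) and Lemma 3.1 give (3.7). For rounding down, use $m_j^*/\lfloor m_j^*\rfloor\le1+1/m$. In case (c) no rounding is needed, and (3.4) equals the bound (3.6). ∎

### 3.3. Balanced sampling

We formulate the improvement for general designs, so that it also applies to MLBLUEs. Let $\mathcal G$ be a family of $r$ nonempty subsets of $\{1,\dots,k\}$, called *groups*, with sample sizes $n_S\ge1$. Set $n=\sum_Sn_S$. Draw $n$ independent inputs and give $n_S$ of them the *label* $S$.

For square-integrable functions $g_S$ of $Y_S$, let $T_0(g)$ be the sum, over all inputs, of $g_S$ applied to the outputs at that input, where $S$ is its label. Then
$$
\mathbb E[T_0(g)]=\sum_Sn_S\mathbb E[g_S],\qquad\operatorname{Var}[T_0(g)]=\sum_Sn_S\operatorname{Var}[g_S].
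$$
MFMC estimators and MLBLUEs have this form. Any linear estimator with fixed weights on independent inputs can be put in this form by averaging its weights within each group. Averaging preserves the mean and does not increase the variance.

A *tail* of $S$ is a set $U=S\cap\{i,\dots,k\}$ with $i\in S$. Let $\mathcal G_U$ be the family of groups that have the tail $U$, and define
$$
r_U=|\mathcal G_U|,\qquad n_U=\sum_{S\in\mathcal G_U}n_S,\qquad\pi_U=\min_{S\in\mathcal G_U}\frac{n_S}{n_U}.
$$
In quantities indexed by $U$, the subscript always refers to the tail. Fix a partition of $\mathbb R$ into $L$ intervals, called *bins*. Algorithm 1 evaluates the models one after another and exchanges labels as outputs become available.

**Algorithm 1. Balanced sampling.**

Initially the $n$ labeled inputs form one *batch*. For stage $i=k,k-1,\dots,1$, process each current batch as follows.

1. The inputs whose label does not contain $i$ form a new batch. Let $A$ be the set of the other inputs, and skip steps 2–5 if it is empty. The labels in $A$ share a tail $U$ with $\min U=i$.
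2. Evaluate $f^{(i)}$ on $A$ and record the bin of each output. Let $M_{cS}$ be the number of inputs in $A$ with bin $c$ and label $S\in\mathcal G_U$. Set $N_c=\sum_SM_{cS}$.
3. Call $c$ *heavy* if $N_c\ge r_U/\pi_U$, and *light* otherwise. Let $N'$ be the number of inputs in heavy bins, and let $n_S'$ be the number of these with label $S$.
4. Suppose that $r_U\ge2$, that $N'>0$, and that $n_S'\ge\pi_UN'/2$ for all $S\in\mathcal G_U$. Then replace the heavy rows of $M$ by the random rounding of $\bar M_{cS}=N_cn_S'/N'$ from Lemma A.2. Relabel the inputs of each heavy bin, in the order of their indices, to match the new table.
5. The inputs of $A$ in each nonempty bin form a new batch.

Return the sum $T(g)$, which is formed like $T_0(g)$ but with the final labels.

Step 4 preserves the number of inputs with each label. It also preserves the intersection of each label with $\{i,\dots,k\}$. Thus exactly $n_S$ inputs are evaluated by precisely the models in $S$, and $T(g)$ costs the same as $T_0(g)$. The labels do not depend on $g$.

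For limit statements we use *refining bins*. These are partitions that refine one another as $n\to\infty$, generate the Borel sets, and satisfy $L^k=o(\sqrt n)$. An example is given by the dyadic intervals of length $2^{-j}$ in $[-j,j)$ together with two half-lines, with $j$ growing slowly enough. For a tail $U$, define
$$
D_U\phi=\mathbb E[\phi\mid Y_U]-\mathbb E[\phi\mid Y_{U\setminus\{\min U\}}].
$$

**Theorem 3.5.** *(a) For all sample sizes, all bins, all models, and all square-integrable $g_S$,*
$$
\mathbb E[T(g)]=\mathbb E[T_0(g)],\qquad\operatorname{Var}[T(g)]\le\operatorname{Var}[T_0(g)].
$$

*(b) Fix the models and $\mathcal G$. Let $n\to\infty$ with refining bins, $n_S/n\to\lambda_S>0$, and $g_S^{(n)}\to g_S$ in $L^2$. With $\lambda_U=\sum_{S\in\mathcal G_U}\lambda_S$,*
$$
\limsup_{n\to\infty}\frac{\operatorname{Var}[T(g^{(n)})]}n\le\sum_{\text{tails }U}\frac1{\lambda_U}\,\mathbb E\Big[\Big(D_U\sum_{S\in\mathcal G_U}\lambda_Sg_S\Big)^2\Big]. \tag{3.8}
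$$

*Proof.* For (a), form the sum with the current labels after each stage, whether or not the required outputs have been computed yet. It suffices to show that each stage preserves the mean of this sum and does not increase its variance.

Condition on all labels and bins recorded before stage $i$. Decisions depend on the outputs only through these bins. The output vectors at different inputs are therefore conditionally independent, and each has the distribution of $(Y_1,\dots,Y_k)$ conditioned on its recorded bins. Within a batch they are identically distributed. Batches are processed independently, so it is enough to consider one set $A$.

Condition further on the numbers $N_c$ and on the light rows of $M$. This determines whether step 4 is carried out, and we assume that it is. The columns of $M$ were independent multinomial vectors with common bin probabilities. Hence the conditional distribution of the heavy rows is proportional to $1/\prod_{c,S}M_{cS}!$. This is the distribution obtained by assigning the $N'$ labels to the $N'$ inputs by a uniform random permutation. Its mean is $\bar M$.

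From now on $M$ denotes the heavy rows and $M'$ their replacement, which also has mean $\bar M$. Let $\mu_{cS}$ and $v_{cS}$ be the mean and variance of $g_S$ conditioned on the earlier bins of the batch and the new bin $c$. Given the table, the sum over the inputs in heavy bins has mean $\langle M,\mu\rangle$ and variance $\langle M,v\rangle$, where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The same holds for $M'$. The light bins contribute an independent sum that is unchanged.

Since $\mathbb E[M]=\mathbb E[M']$, the mean is preserved. By the law of total variance, it remains to show that
$$
\operatorname{Var}\langle M',\mu\rangle\le\operatorname{Var}\langle M,\mu\rangle .
$$
Both tables have the same fixed row and column sums. We may therefore subtract row and column constants from $\mu$ so that $\sum_cN_c\mu_{cS}=0$ and $\sum_Sn_S'\mu_{cS}=0$.

For an $N'\times N'$ matrix $b$ with zero row and column sums and a uniform permutation $\tau$, the sum $\sum_lb_{l\tau(l)}$ has variance $\sum_{l,j}b_{lj}^2/(N'-1)$; see [15]. Steps 3 and 4 ensure $\bar M_{cS}\ge r_U/2$. Together with Lemma A.2, this gives
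$$
\operatorname{Var}\langle M,\mu\rangle=\frac{N'}{N'-1}\sum_{c,S}\bar M_{cS}\mu_{cS}^2\ge\frac{r_U}2\sum_{c,S}\mu_{cS}^2\ge\operatorname{Var}\langle M',\mu\rangle ,
$$
which proves (a).

For (b), note that $T$ is linear in $g$. Thus $(\operatorname{Var}[T(g)]/n)^{1/2}$ is a seminorm, and by (a) it is at most $\max_S\|g_S\|_{L^2}$. We may therefore replace $g^{(n)}$ by $g$. The limit superior of these seminorms is a seminorm $\|g\|_*$. It is continuous in $L^2$ and satisfies
$$
\|g\|_*^2\le\sum_S\lambda_S\operatorname{Var}[g_S]. \tag{3.9}
$$

Set $\bar D_U=\lambda_U^{-1}\sum_{S\in\mathcal G_U}\lambda_SD_Ug_S$. Telescoping over the tails $U$ of $S$ gives
$$
g_S-\mathbb E[g_S]=\sum_U\bar D_U+\sum_U(D_Ug_S-\bar D_U). \tag{3.10}
$$
The terms of the first sum are martingale differences and hence orthogonal. By (3.9), the squared seminorm of the first sum is at most $\sum_U\lambda_U\mathbb E[\bar D_U^2]$. This is the right-hand side of (3.8).

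We show that the second sum has seminorm zero. For fixed $U$ and $S\in\mathcal G_U$,
$$
D_Ug_S-\bar D_U=\sum_{S'\in\mathcal G_U}\Big(\mathbf 1_{\{S=S'\}}-\frac{\lambda_{S'}}{\lambda_U}\Big)D_Ug_{S'} .
$$
It thus suffices to treat families that equal $\gamma_S\phi(Y_U)$ on $\mathcal G_U$ and vanish elsewhere, where $\sum_{S\in\mathcal G_U}\lambda_S\gamma_S=0$. By linearity and density, we may assume that $\phi$ is the indicator of a product of bins from one of the partitions. We may also replace $\gamma_S$ by
$$
\gamma_S^{(n)}=\gamma_S-\frac1{n_U}\sum_{S'\in\mathcal G_U}n_{S'}\gamma_{S'},
$$
because $\gamma_S^{(n)}\to\gamma_S$.

Consider the batches $A$ with tail $U$ after stage $\min U$. For large $n$, the function $\phi$ has a constant value $\phi(A)$ on each of them. Later stages do not change the number $n_S(A)$ of labels $S$ in $A$. Since $\sum_Sn_S\gamma_S^{(n)}=0$, the returned sum is
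$$
\sum_A\phi(A)\sum_{S\in\mathcal G_U}\gamma_S^{(n)}\Big(n_S(A)-|A|\frac{n_S}{n_U}\Big).
$$
By Lemma A.3, this is bounded by a deterministic quantity of order $L^k=o(\sqrt n)$. Its seminorm is zero, and (3.8) follows. ∎

Let $\hat s_{\rm B}$ be the result of applying Algorithm 1 to (3.3), with the models numbered along the chain. Define the correlation ratios
$$
\eta_j^2=\frac{\operatorname{Var}\big[\mathbb E[Y_1\mid Y_{i_j},\dots,Y_{i_q}]\big]}{\sigma_1^2}\ \ge\ t_{i_j},\qquad\eta_{q+1}=0 .
$$
Equality holds exactly when the conditional expectation is almost surely an affine function of $Y_{i_j}$.

**Corollary 3.6.** *Let $m_1^*\ge1$, and use either rounding from Theorem 3.4. The estimator $\hat s_{\rm B}$ is unbiased and evaluates each model as often as $\hat s_{\rm MF}$. For every $f\in\mathcal F$,*
$$
e(\hat s_{\rm B},f)\le e(\hat s_{\rm MF},f).
$$
*In particular, it satisfies the upper bounds of Theorem 3.4. For fixed $f$, sample sizes $m_j=\lfloor m_j^*\rfloor$, and refining bins,*
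$$
\limsup_{p\to\infty}\ p\,e(\hat s_{\rm B},f)\le\sigma_1^2\Lambda^2-\sigma_1^2\Lambda\sum_{j=2}^q(a_{j-1}-a_j)\big(\eta_j^2-t_{i_j}\big). \tag{3.11}
$$
*The right-hand side is smaller than $\sigma_1^2\Lambda^2$ whenever $\eta_j^2>t_{i_j}$ for some $j\ge2$.*

*Proof.* The groups are $S_b=\{b,\dots,q\}$, with $n_{S_b}=m_b-m_{b-1}$ and $m_0=0$. These sizes are positive by Lemma 3.1. We have $n=m_q$ and $\hat s_{\rm MF}=T_0(g)/n$, where
$$
g_{S_b}=\sum_{j\ge b}\frac n{m_j}(u_j-u_{j+1}).
$$
The finite-sample claims follow from Theorem 3.5(a), applied conditionally on the sample sizes.

The tails are the sets $U=S_j$, with $\mathcal G_U=\{S_1,\dots,S_j\}$ and $n_U=m_j$. Moreover,
$$
\sum_{b\le j}\frac{n_{S_b}}ng_{S_b}=\sum_{b=1}^q\frac{\min\{m_j,m_b\}}{m_b}(u_b-u_{b+1}).
$$
This is $Y_1$ plus a function of $Y_{i_{j+1}},\dots,Y_{i_q}$, and $D_U$ annihilates the latter. Also, $\mathbb E[(D_UY_1)^2]=\sigma_1^2(\eta_j^2-\eta_{j+1}^2)$ and $p/m_j\to\Lambda a_j$. Theorem 3.5(b) therefore bounds the limit superior by
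$$
\sigma_1^2\Lambda\sum_{j=1}^qa_j(\eta_j^2-\eta_{j+1}^2).
$$
Compare this with $\Lambda=\sum_ja_j(t_{i_j}-t_{i_{j+1}})$ and sum by parts to obtain (3.11). The last claim follows from $a_{j-1}>a_j$. ∎

### 3.4. Discussion

Approximate control variates and MLBLUEs can be far more accurate than MFMC on particular models [13, 24]. Theorem 3.4 shows that no such gain can be guaranteed from the data of section 2. For the covariance matrix $C^*$, even knowledge of the full matrix does not help.

The variance of a linear unbiased estimator depends on the models only through their covariance matrix. Hence, at $C^*$, every such estimator has variance at least $\sigma_1^2\Lambda^2/p$, whichever groups it uses. The same holds for real-valued group sizes, as one sees by scaling them up and rounding. MFMC has this variance for every compatible covariance matrix. It follows that, with real-valued sample sizes, $\sigma_1^2\Lambda^2/p$ is the maximum of the optimal MLBLUE variance over all covariance matrices compatible with the data.

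The theorem also applies when bounds on the variances of the model errors are given instead of correlations, as in multilevel Monte Carlo [12].

**Corollary 3.7.** *Let $0<\varepsilon_i<\sigma_1$ for $i=2,\dots,k$. Let $\mathcal F'$ be the class of tuples with $\operatorname{Var}[Y_1]\le\sigma_1^2$ and $\operatorname{Var}[Y_1-Y_i]\le\varepsilon_i^2$. Then (3.6), (3.7), and Theorem 3.4(c) hold for $\mathcal F'$, with $t_i=1-\varepsilon_i^2/\sigma_1^2$ and $\alpha_j=1$.*

*Proof.* Set $\rho_{1,i}=\sqrt{t_i}$ and $\sigma_i=\rho_{1,i}\sigma_1$. Then $\alpha_j=1$ and $\mathcal F\subset\mathcal F'$, which gives the lower bound. By (3.4), the MSE of (3.3) on $\mathcal F'$ is at most its value on $\mathcal F$. ∎

The estimator in this corollary reuses inputs across levels, as does the coupled-sum estimator of Rhee and Glynn [22].

Algorithm 1 sees the inputs only through the model outputs. Unlike stratification of $\mathcal D$, it needs no stratum probabilities, and the input dimension plays no role. The gain in (3.11) is for a fixed tuple $f$. By Theorem 3.4(a), there is no uniform gain over $\mathcal F$.

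## 4. Illustrative examples

Both examples are direct evaluations of the formulas above and involve no simulation.

### 4.1. Tubular reactor data

We treat the values in [21, Table 1(b)] as exact:

| $i$ | $w_i$ | $\rho_{1,i}$ | $\ell_i$ |
|---|---|---|---|
| 1 | $44.395$ | $1$ | $0.1006$ |
| 2 | $0.68409$ | $0.9999882$ | $0.0682$ |
| 3 | $0.29937$ | $0.9999743$ | $0.0638$ |
| 4 | $1.9908\times10^{-4}$ | $0.9958253$ | $0.0141$ |

The last column is computed from (3.2), and the minimizing chain contains all four models. MFMC reduces the MSE of plain Monte Carlo by the factor $w_1/\Lambda^2\approx4.4\times10^3$. By Theorem 3.4, no algorithm can guarantee a larger factor from these correlations, these costs, and the variances.

### 4.2. A nonlinear pair of models

Let $Z$ be standard normal and take
$$
f^{(1)}(z)=z+\frac{z^2-1}{\sqrt2},\qquad f^{(2)}(z)=z,\qquad w_1=1,\qquad w_2=w<(\sqrt2-1)^2 .
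$$
Then $\sigma_1^2=2$, $t_2=1/2$, $\eta_2=1$, and $\Lambda=(1+\sqrt w)/\sqrt2$.

For two models the covariance matrix is $C^*$. Every linear unbiased estimator, including the optimal MLBLUE, therefore has MSE at least $(1+\sqrt w)^2/p$. Corollary 3.6 gives
$$
\limsup_{p\to\infty}\ p\,e(\hat s_{\rm B},f)\le2\sqrt w\,(1+\sqrt w).
$$
For $w=10^{-4}$ the two constants are $1.0201$ and $0.0202$, and their ratio is unbounded as $w\to0$. The balanced estimator achieves this without being told the quadratic relation between the models.

## 5. Conclusions

Under the assumptions of section 2, the minimax MSE over all randomized algorithms is $\sigma_1^2\Lambda^2/p$ up to the rounding factor in (3.7), provided that $m_1^*\ge1$. MFMC on a shortest path achieves this error. Balanced sampling retains the guarantee at each such budget and asymptotically benefits from nonlinear and joint dependence among the selected models. It can also be applied to MLBLUEs without increasing their cost or variance.

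Several questions remain open. For $m_1^*<1$ we have only the lower bound, and for noninteger allocations we have not closed the gap in (3.7). We give no rate for the limit in (3.11), and we do not claim that it is the best possible limit for each tuple of models. The cost of estimating the given variances and correlations is not included.

## Appendix A. Auxiliary lemmas

The first lemma is a form of the Gaussian approximation of random orthogonal matrices; see [9].

**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be independent standard normal vectors in $\mathbb R^k$. For $N>k$, set*
$$
\bar\xi=\frac1N\sum_{l\le N}\xi_l,\qquad\Sigma=\frac1N\sum_{l\le N}(\xi_l-\bar\xi)(\xi_l-\bar\xi)^T,\qquad\zeta_l=\Sigma^{-1/2}(\xi_l-\bar\xi).
$$
*The vectors $\zeta_1,\dots,\zeta_N$ are exchangeable, with empirical mean $0$ and empirical covariance $I_k$. For fixed $n$, the distribution of $(\zeta_1,\dots,\zeta_n)$ converges in total variation to that of $(\xi_1,\dots,\xi_n)$ as $N\to\infty$.*

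*Proof.* The matrix $\Sigma$ is almost surely invertible, and the first claims follow from the definitions.

Condition on $\xi_{n+1},\xi_{n+2},\dots$, and consider the map $F_N:(\xi_1,\dots,\xi_n)\mapsto(\zeta_1,\dots,\zeta_n)$ on a centered ball $\mathcal B\subset\mathbb R^{nk}$. By the strong law of large numbers, almost surely $\bar\xi\to0$ and $\Sigma\to I_k$ uniformly on $\mathcal B$. Their derivatives are $O(1/N)$ on $\mathcal B$. Thus $F_N$ converges to the identity in $C^1(\mathcal B)$.

For large $N$, the map is therefore injective on $\mathcal B$, and its image contains any fixed smaller concentric ball. On that smaller ball, the image of the Gaussian measure restricted to $\mathcal B$ has a density that converges uniformly to the Gaussian density. The balls can be arbitrarily large, so the conditional total variation distance tends to zero almost surely. Dominated convergence removes the conditioning. ∎

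The next lemma uses the unbiased controlled rounding of Cox [5]. Restricting it to simple cycles gives a variance bound that does not depend on the number of rows.

**Lemma A.2.** *Let $\bar M$ be a nonnegative matrix with $r$ columns and integer row and column sums. There is a random integer matrix $M'$ with the same row and column sums such that $\mathbb E[M']=\bar M$, each entry is rounded up or down, and*
$$
\operatorname{Var}\langle M',\mu\rangle\le\frac r2\sum_{c,S}\mu_{cS}^2\qquad\text{for every matrix }\mu .
$$

*Proof.* View the noninteger entries as the edges of a bipartite graph between rows and columns. No vertex has degree one. Hence, while an edge remains, there is a simple cycle, and it has at most $2r$ edges.

Add $+\epsilon$ and $-\epsilon$ alternately along the cycle. Choose $\epsilon$ with mean zero from the two values, one positive and one negative, at which an entry of the cycle first becomes an integer. This preserves the row and column sums and removes an edge. Repetition gives a finite martingale from $\bar M$ to $M'$.

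Each increment $H$ has at most $2r$ nonzero entries, so $\langle H,\mu\rangle^2\le2r\sum_{c,S}H_{cS}^2\mu_{cS}^2$. Martingale increments are orthogonal, and therefore
$$
\operatorname{Var}\langle M',\mu\rangle\le2r\sum_{c,S}\mu_{cS}^2\operatorname{Var}[M'_{cS}]\le\frac r2\sum_{c,S}\mu_{cS}^2 . \qquad∎
$$

Consider a set $A$ of inputs whose labels agree on $\{i,\dots,k\}$. Let $\mathcal K\subset\mathcal G$ be the family of all groups that agree with them there, and set $n_{\mathcal K}=\sum_{S\in\mathcal K}n_S$. The *discrepancy* of $A$ at stage $i$ is
$$
\operatorname{disc}(A)=\sum_{S\in\mathcal K}\Big|n_S(A)-|A|\frac{n_S}{n_{\mathcal K}}\Big| .
$$
It is a seminorm of the vector of label counts, and it is at most $2|A|$.

**Lemma A.3.** *Suppose that $n_S/n\ge\pi>0$ for all $S\in\mathcal G$. In every run of Algorithm 1, the sum $\Delta_i$ of the discrepancies of the batches after stage $i$ is at most $CL^k$. The constant $C$ depends only on $k$, $r$, and $\pi$.*

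*Proof.* Initially $\Delta_{k+1}=0$. Step 1 splits the family $\mathcal K$ of a batch into two subfamilies. Let $x_S$ be the deviations inside the absolute values before the split. On a subfamily $\mathcal K'$, the new deviations are
$$
x_S-\frac{n_S}{n_{\mathcal K'}}\sum_{S'\in\mathcal K'}x_{S'} .
$$
So step 1 at most doubles the total discrepancy.

Now take a set $A$ from step 1, with discrepancy $x$, and put $K=Lr/\pi$. Since $\pi_U\ge\pi$, the light bins hold at most $K$ inputs and have total discrepancy at most $2K$. The union of the heavy bins thus has discrepancy $x'\le x+2K$. If $r_U=1$, all discrepancies vanish, and if $N'=0$, there are no heavy bins. Two cases remain.

If step 4 is carried out, the row $c$ of $\bar M$ has discrepancy $x'N_c/N'$. After rounding, the heavy bins have total discrepancy at most $x'+Lr$.

Otherwise $n_S'<\pi_UN'/2$ for some $S$, which forces $x'\ge\pi_UN'/2$. The heavy bins then have total discrepancy at most $2N'\le4x'/\pi$.

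In every case, the batches produced from $A$ have total discrepancy at most $(4x+10K)/\pi$. Before stage $i$, a batch is determined by the common part of its labels and by at most $k-1$ bins. There are therefore at most $rL^{k-1}$ sets $A$, and
$$
\Delta_i\le\frac8\pi\Delta_{i+1}+\frac{10r^2}{\pi^2}L^k .
$$
Iterating over the $k$ stages proves the lemma. ∎

## References

[1] N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity, 31 (2015), pp. 502–516; Russian original 1959.

[2] G. F. Bomarito, P. E. Leser, J. E. Warner, and W. P. Leser, *On the optimization of approximate control variates with parametrically defined estimators*, J. Comput. Phys., 451 (2022), 110882.

[3] C. Cannamela, J. Garnier, and B. Iooss, *Controlled stratification for quantile estimation*, Ann. Appl. Stat., 2 (2008), pp. 1554–1580.

[4] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch, *Multiple-prediction-powered inference*, arXiv:2603.27414, 2026.

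[5] L. H. Cox, *A constructive procedure for unbiased controlled rounding*, J. Amer. Statist. Assoc., 82 (1987), pp. 520–524.

[6] J. Creutzig, S. Dereich, T. Müller-Gronbach, and K. Ritter, *Infinite-dimensional quadrature and approximation of distributions*, Found. Comput. Math., 9 (2009), pp. 391–429.

[7] M. Croci, K. E. Willcox, and S. J. Wright, *Multi-output multilevel best linear unbiased estimators via semidefinite programming*, Comput. Methods Appl. Mech. Engrg., 413 (2023), 116130.

[8] M. Cytrynbaum, *Fine stratification of survey experiments*, arXiv:2111.08157.

[9] P. W. Diaconis, M. L. Eaton, and S. L. Lauritzen, *Finite de Finetti theorems in linear models and multivariate analysis*, Scand. J. Statist., 19 (1992), pp. 289–315.

[10] G. Elfving, *Optimum allocation in linear regression theory*, Ann. Math. Statist., 23 (1952), pp. 255–262.

[11] G. Geraci, D. E. Schiavazzi, and A. Zanoni, *Enabling stratified sampling in high dimensions via nonlinear dimensionality reduction*, arXiv:2506.08921, 2025.

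[12] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[13] A. A. Gorodetsky, G. Geraci, M. S. Eldred, and J. D. Jakeman, *A generalized approximate control variate framework for multifidelity uncertainty quantification*, J. Comput. Phys., 408 (2020), 109257.

[14] A. Gruber, M. Gunzburger, L. Ju, and Z. Wang, *A multifidelity Monte Carlo method for realistic computational budgets*, arXiv:2206.07572, 2022.

[15] W. Hoeffding, *A combinatorial central limit theorem*, Ann. Math. Statist., 22 (1951), pp. 558–566.

[16] J. Liang, *Recursive rounding of sample size estimation for multi-fidelity Monte Carlo*, arXiv:2607.29607, 2026.

[17] P. Mani, P. Xu, Z. Lipton, and M. Oberst, *No free lunch: Non-asymptotic analysis of prediction-powered inference*, arXiv:2505.20178, 2025.

[18] P. Mathé, *The optimal error of Monte Carlo integration*, J. Complexity, 11 (1995), pp. 394–415.

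[19] R. Mozer, N. E. Pashley, and L. Miratrix, *Stratified sampling for model-assisted estimation with surrogate outcomes*, arXiv:2602.12992, 2026.

[20] J. Neyman, *Contribution to the theory of sampling human populations*, J. Amer. Statist. Assoc., 33 (1938), pp. 101–116.

[21] B. Peherstorfer, K. Willcox, and M. Gunzburger, *Optimal model management for multifidelity Monte Carlo estimation*, SIAM J. Sci. Comput., 38 (2016), pp. A3163–A3194.

[22] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.

[23] J. M. Robins, A. Rotnitzky, and L. P. Zhao, *Estimation of regression coefficients when some regressors are not always observed*, J. Amer. Statist. Assoc., 89 (1994), pp. 846–866.

[24] D. Schaden and E. Ullmann, *On multilevel best linear unbiased estimators*, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp. 601–635.
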